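# Smoothing makes McCormick's lower bounds cheap: evaluation counts governed by depth rather than dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** McCormick's convex relaxation of a factorable function is inexpensive to evaluate, but it yields a lower bound only after it has been minimized. Differentiable relaxations were introduced to accelerate this step. This article proves that a suitable smoothing does so. Consider an expression with $L$ factors of bounded arity and nonlinear depth $D$, in which each operation is relaxed by boundedly many affine estimators, as products, maxima and absolute values are. Closed-form relaxations are constructed that are analytic inside the box, and whose gap is at most $1+\varepsilon$ times McCormick's at every point. With $O(D/\varepsilon^3)$ gradient evaluations, they yield McCormick's lower bound over the box to within $\varepsilon$ times the width of his range enclosure. For given $D$, this count is independent of the number $n$ of variables, the box and the coefficients. For nonpolyhedral rules with computable subgradients, the same accuracy costs $L\cdot\mathrm{poly}(D/\varepsilon)$ real operations. On a family of polynomials, $O(\log n)$ evaluations of the new relaxation achieve an accuracy for which any solver needs $\Omega(n/\log n)$ local queries of the classical one. For polyhedral rules, accuracy relative to the relaxation gap is also obtained in nearly linear time at fixed depth, and constrained problems receive a self-concordant barrier in the original variables. The new relaxations are not claimed to be inclusion monotonic.

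**Keywords** Global optimization · McCormick relaxations · Smoothing · Oracle complexity · Self-concordance

**Mathematics Subject Classification** 90C26 · 90C25 · 90C60 · 65G40

## 1 Introduction

Each node of a spatial branch-and-bound method calls for a lower bound on a nonconvex function $f$ over a box $X\subset\mathbb R^n$. McCormick's technique [13] supplies one in two stages. Firstly, a convex underestimator $\phi$ and a concave overestimator $\psi$ are propagated through the operations that define $f$. Secondly, $\phi$ is minimized over $X$.

The first stage is well understood. A value and a subgradient of $\phi$ cost a constant multiple of one evaluation of $f$ [15, 1]. Under standard assumptions the gap $\psi-\phi$ decreases quadratically with the width of $X$ [2], which limits the cluster effect [5].

The second stage has no comparable guarantee. For a general convex function on a box, the number of subgradients needed grows linearly with $n$ [17]. Implementations often settle for a few affine underestimators and accept a weaker bound [16, 23]. The next example indicates the difficulty.

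*Example 1* Let $f(x)=-x_1x_2\cdots x_n$ on $[0,1]^n$. McCormick's product rule gives $\phi(x)=-\min_i x_i$. At an interior point, every partial derivative of $f$ is nonzero. At almost every point, however, $\phi$ has just one nonzero partial derivative, so a solver learns about one variable per evaluation. Section 5 turns this observation into a complexity bound.

Khan and Barton [9] constructed twice-continuously differentiable McCormick relaxations so that gradient and Newton methods could be used in the second stage. Their approach was later extended to multivariate rules [10]. Differentiability alone, however, does not bound the number of iterations. This leaves the question that motivates such constructions: can smoothing make the lower bound provably cheaper to compute, at almost no loss of tightness?

This article answers that question affirmatively. Let $D$ be the largest number of nonlinear operations along a chain in the expression for $f$. Suppose that operations have bounded arity and are each relaxed by boundedly many affine estimators.

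- Theorem 1 gives smooth relaxations whose gap is at most $1+\varepsilon$ times the classical gap at every point. Their curvature is at most $O(D/\varepsilon)$ times their own gap, and this order is optimal.
- Theorem 2 computes McCormick's lower bound with $O(D/\varepsilon^3)$ gradient evaluations, to within $\varepsilon$ times the width of his range enclosure. A version with a larger polynomial in $D/\varepsilon$ covers nonpolyhedral rules with computable subgradients. This is a counterpart, for bounds, of the cheap gradient principle of automatic differentiation [7].
- Theorem 3 reduces the error to $\varepsilon$ times the relaxation gap, using $O(\log^3 n)$ evaluations for fixed $D$ and $\varepsilon$. Here the dependence on $D$ is exponential.
- Corollary 1 gives a self-concordant barrier for constrained lower bounding problems, with no variables for the intermediate factors.
- Theorem 4 shows that local queries of the classical relaxation cannot match Theorem 2. On a family of polynomials, the counts are $\Omega(n/\log n)$ and $O(\log n)$, respectively.

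Several ingredients are established. Log-sum-exp smoothing is used to accelerate structured convex minimization in [18]. It is applied operation by operation in [14], and smoothing is combined with the Frank–Wolfe method [6, 8] in [11]. In those constructions, as in [9], the smoothing parameter does not vary with the point of evaluation. Here it is a *concave function of $x$*, comparable to the local relaxation gap. This choice preserves convexity and removes all Lipschitz constants from the analysis. The main technical step is a differential inequality that passes through every operation with no increase in its constant.

Theorem 3 is in the spirit of width-independent methods for positive linear programs [12], and uses a doubling argument like that of [4]. Theorem 4 realizes a classical family of hard convex functions [17, 3] as McCormick relaxations of polynomials.

Section 2 fixes the setting, and Section 3 defines the relaxations. Section 4 presents their properties and the resulting algorithms, and Section 5 treats the classical relaxations. The longer estimates are proved in the appendices.

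## 2 Background and preliminaries

Throughout, $X\subset\mathbb R^n$ is a compact box with nonempty interior and midpoint $c$. For $\eta\in(0,1)$, let $X_\eta:=c+(1-\eta)(X-c)$. The same notation is used for other boxes. For $x\in\operatorname{int}X$, define
$$\|h\|_x:=\max_i\frac{|h_i|}{\min\{x_i-\underline x_i,\ \overline x_i-x_i\}},$$
so that $\|h\|_x\le1$ exactly when $x\pm h\in X$. Costs are counted in real arithmetic, with $\exp$ and $\ln$ as unit operations.

### 2.1 Factorable functions and their relaxations

**Definition 1 (adapted from [13, 21])** A *factorization* of $f:X\to\mathbb R$ is a list of functions $v_1,\dots,v_L=f$ on $X$, with compact intervals $V_k=[\underline v_k,\overline v_k]\supset v_k(X)$. For $k\le n$, $v_k=x_k$ and $V_k=[\underline x_k,\overline x_k]$. For $k>n$, $v_k=u_k((v_j)_{j\in J_k})$, where $J_k\subset\{1,\dots,k-1\}$, $|J_k|\le d$, and $u_k$ is defined on $B_k:=\prod_{j\in J_k}V_j$.

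Each factor $k>n$ has families $\mathscr L_k$ and $\mathscr U_k$ of affine underestimators and overestimators of $u_k$ on $B_k$, and is of one of two types.

- For an *affine* factor, $u_k$ is affine, $\mathscr L_k=\mathscr U_k=\{u_k\}$, and $V_k=u_k(B_k)$.
- For a *nonlinear* factor, $\mathscr L_k$ contains the constant $\underline v_k$, and $\mathscr U_k$ contains the constant $\overline v_k$.

The *depth* $D_k$ is the largest number of nonlinear factors in a chain of dependencies ending at $k$. Set $D:=\max\{1,D_1,\dots,D_L\}$.

Sums do not contribute to the depth. An affine operation whose bounds have been tightened by other means is treated as a nonlinear factor.

Given an affine function $\ell$ and intervals $[\phi_j,\psi_j]$, let $\ell^-(\phi,\psi)$ and $\ell^+(\phi,\psi)$ be the minimum and maximum of $\ell$ over their product. Both are affine in the endpoints. The first increases with each $\phi_j$ and decreases with each $\psi_j$, in the weak sense, and the second does the opposite.

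**Definition 2** The *classical relaxations* are given by $\phi_k=\psi_k=x_k$ for $k\le n$, and by
$$\phi_k:=\sup_{\ell\in\mathscr L_k}\ell^-(\phi,\psi),\qquad \psi_k:=\inf_{\ell\in\mathscr U_k}\ell^+(\phi,\psi),\qquad k>n. \tag{1}$$
Outside the arguments of $\ell^\pm$, the symbols $\phi$ and $\psi$ denote $\phi_L$ and $\psi_L$. Set
$$\phi^*:=\inf_X\phi,\qquad W:=\sup_X\psi-\phi^*,\qquad \Gamma:=\psi(c)-\phi(c).$$

By induction, $\phi_k$ is convex, $\psi_k$ is concave, and $v_k\in[\phi_k,\psi_k]\subset V_k$. Thus $\phi^*$ is McCormick's lower bound, $W$ is the width of his range enclosure, and $\Gamma\le W$ is the gap at the midpoint.

The four McCormick inequalities, together with the two constant bounds, turn (1) into the usual product rule followed by intersection with $V_k$. Taking all affine minorants of a continuous convex relaxation of $u_k$, and all affine majorants of a concave one, gives the composition rules of [13, 22] by the minimax theorem. Two cases will be considered.

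**Assumption 1 (polyhedral rules)** *For some $m\ge2$, each family $\mathscr L_k$ and $\mathscr U_k$ is given as a list of at most $m$ members.*

**Assumption 2 (general rules)** *For all intervals $[\phi_j,\psi_j]\subset V_j$, the supremum and infimum in (1) are attained, and members attaining them can be found in $O(1)$ operations.*

Assumption 1 holds with $m=3$ and $d=2$ for expressions built from affine operations, products, absolute values, and binary maxima and minima. In particular, it covers polynomials. Assumption 2 amounts to having subgradients for the relaxations of the intrinsic functions, as in [15].

### 2.2 Elementary properties of gaps

**Lemma 1** *Let $q$ be nonnegative and concave on $X$. Then $q\le2q(c)$ on $X$, and $q\ge\eta q(c)$ on $X_\eta$. If $q$ vanishes at an interior point, then $q\equiv0$.*

*Proof* Apply concavity to $c=\frac12x+\frac12(2c-x)$ and to $x=\eta c+(1-\eta)y$. For the last claim, an interior point is a proper convex combination of any given point of $X$ and another point of $X$. □

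The next lemma shows that (1) never amplifies a relative widening of its inputs.

**Lemma 2** *Fix $k>n$ and $\rho\ge1$. For $j\in J_k$, let $I_j\subset V_j$ and $I_j'\supset I_j$ be intervals with $\operatorname{wid}I_j'\le\rho\operatorname{wid}I_j$. Let $I$ and $I'$ be the intervals that (1) produces from these two sets of inputs. Then $I\subset I'$ and $\operatorname{wid}I'\le\rho\operatorname{wid}I$.*

*Proof* The inclusion is immediate. Choose $z_j\in I_j$ with $I_j'\subset z_j+\rho(I_j-z_j)$, by dividing $I_j$ in the ratio of the two overhangs of $I_j'$. For $\ell\in\mathscr L_k$,
$$\min_{\prod I_j'}\ell\ \ge\ \rho\min_{\prod I_j}\ell-(\rho-1)\ell(z)\ \ge\ \rho\min_{\prod I_j}\ell-(\rho-1)u_k(z).$$
Together with the analogous inequality for $\mathscr U_k$, this gives $I'\subset\rho I-(\rho-1)u_k(z)$. □

## 3 Smoothing constructions

### 3.1 Smoothing in proportion to the gap

Under Assumption 1, repeat members as necessary so that each family of a nonlinear factor has exactly $m$ members.

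**Definition 3** For $\varepsilon\in(0,1]$, set $p:=4D(1+\ln m)/\varepsilon$. The *gap-scaled relaxations* $\tilde\phi_k,\tilde\psi_k$ with tolerance $\varepsilon$ follow Definition 2 at variables and affine factors.

At a nonlinear factor, let $a_1,\dots,a_m$ be the functions $\ell^-(\tilde\phi,\tilde\psi)$ for $\ell\in\mathscr L_k$. Let $b_1,\dots,b_m$ be the functions $\ell^+(\tilde\phi,\tilde\psi)$ for $\ell\in\mathscr U_k$. With $g_{ij}:=b_j-a_i$, define
$$\tau:=\Big(p\sum_{i,j}\frac1{g_{ij}}\Big)^{-1},\qquad
\tilde\phi_k:=\tau\ln\Big(\frac1{em}\sum_ie^{a_i/\tau}\Big),\qquad
\tilde\psi_k:=-\tau\ln\Big(\frac1{em}\sum_je^{-b_j/\tau}\Big). \tag{2}$$
Where some $g_{ij}$ vanishes, set $\tau:=0$, $\tilde\phi_k:=\max_ia_i$ and $\tilde\psi_k:=\min_jb_j$. As before, $\tilde\phi$ and $\tilde\psi$ also denote the relaxations of the last factor.

If the earlier relaxations enclose their factors, then $a_i\le v_k\le b_j$, and so $g_*:=\min_{i,j}g_{ij}\ge0$. Directly from (2),
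$$\frac{g_*}{pm^2}\le\tau\le\frac{g_*}{p},\qquad
\tau\le\max_ia_i-\tilde\phi_k\le(1+\ln m)\tau, \tag{3}$$
and $\tilde\psi_k-\min_jb_j$ obeys the same bounds as $\max_ia_i-\tilde\phi_k$. Hence the construction is well defined, and it produces continuous enclosures.

### 3.2 Reducing general rules to polyhedral rules

**Lemma 3** *Let Assumption 2 hold with $d$ fixed, and let $\varepsilon,\eta\in(0,\frac12]$. In $O(Lm)$ operations one can select subfamilies that retain the constant bounds and satisfy Assumption 1 with*
$$m=O\big((D\varepsilon^{-1}\ln(2/\eta))^{3d}\big).$$
*Their classical relaxations satisfy $[\phi,\psi]\subset[\phi^\circ,\psi^\circ]$ on $X$, and $\psi^\circ-\phi^\circ\le(1+\varepsilon)(\psi-\phi)$ on $X_\eta$.*

*Proof* Put $\delta:=\varepsilon/(4D)$, and treat the nonlinear factors in order. For factor $k$, call $s=(\phi_j,\psi_j)_{j\in J_k}$ a *state*. Its *slacks* are
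$$\psi_j-\phi_j,\qquad \overline v_j-\phi_j,\qquad \psi_j-\underline v_j,\qquad j\in J_k.$$
Let $\mathscr S$ be the set of states with nonnegative slacks. In such a state each $[\phi_j,\psi_j]$ meets $V_j$. Therefore $\hat\ell^+-\ell^-\ge0$ on $\mathscr S$ for all $\ell\in\mathscr L_k$ and $\hat\ell\in\mathscr U_k$. The infimum $G$ of these affine functions is the output gap of (1).

Suppose that corresponding slacks of $s,s^0\in\mathscr S$ agree within a factor $1+\delta$. Then $s=(s^0+\delta s')/(1+\delta)$ for some $s'\in\mathscr S$, and likewise with $s$ and $s^0$ exchanged. So the values at $s$ and $s^0$ of any nonnegative concave function on $\mathscr S$ agree within the same factor. If $\ell$ and $\hat\ell$ attain $G(s^0)$, it follows that
$$(\hat\ell^+-\ell^-)(s)\le(1+\delta)G(s^0)\le(1+\delta)^2G(s).$$

Along the relaxations $\phi_j^\circ,\psi_j^\circ$ already constructed, each slack is a nonnegative concave function $q$ of $x$. By Lemma 1, its values on $X_\eta$ lie in $[\eta q(c),2q(c)]$. Divide this range into $O(\delta^{-1}\ln(2/\eta))$ intervals whose endpoints agree within a factor $1+\delta$.

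These divisions define cells of states. From each cell that contains a state with $[\phi_j,\psi_j]\subset V_j$ for all $j$, choose one such state $s^0$. This is a linear feasibility problem of fixed size. Retain the members attaining $G(s^0)$, together with the constant bounds.

On $X_\eta$, the retained members give at most $(1+\delta)^2$ times the gap that the full families give on the same inputs. Lemma 2 and induction bound the total factor by $(1+\delta)^{2D}\le e^{\varepsilon/2}\le1+\varepsilon$. □

## 4 Main results

All of the algorithms below rest on the following theorem. Its constants depend only on $m$, $D$ and $\varepsilon$.

**Theorem 1** *Let Assumption 1 hold, and let $\tilde\phi,\tilde\psi$ be the gap-scaled relaxations with tolerance $\varepsilon\in(0,1]$. Set $K:=4pm^2$ and $\beta:=Cpm^3D$, where $C\ge1$ is a suitable absolute constant. For fixed $m$, these are $O(D/\varepsilon)$ and $O(D^2/\varepsilon)$.*

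*(a) On $X$, $\tilde\phi$ is convex, $\tilde\psi$ is concave, and both are continuous. They are analytic on $\operatorname{int}X$, where their values and gradients cost $O(Lm(m+d))$ operations.*

*(b) At every point of $X$,*
$$\tilde\phi\le\phi\le f\le\psi\le\tilde\psi,\qquad \tilde\psi-\tilde\phi\le(1+\varepsilon)(\psi-\phi).$$

*(c) Let $x\in\operatorname{int}X$, and let $T_x$ be the tangent plane of $\tilde\phi$ at $x$. If $x=(1-t)y_0+ty$ with $y_0,y\in X$ and $t\in(0,1)$, then*
$$\nabla^2\tilde\phi(x)[y-x,y-x]\le\frac Kt\,\big(f(y)-T_x(y)\big). \tag{4}$$
*Moreover, for each $h\in\mathbb R^n$,*
$$\nabla^2\tilde\phi(x)[h,h]\le K\big(\tilde\psi(x)-\tilde\phi(x)\big)\|h\|_x^2. \tag{5}$$

*(d) For each $x\in\operatorname{int}X$ and $h\in\mathbb R^n$,*
$$|\nabla^3\tilde\phi(x)[h,h,h]|\le\beta\,\|h\|_x\,\nabla^2\tilde\phi(x)[h,h]. \tag{6}$$

*Proof* For (a), proceed by induction. Each $a_i$ is convex and each $b_j$ is concave. By Lemma 1, either all $g_{ij}$ are positive on $\operatorname{int}X$, or one of them vanishes identically.

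In the latter case, $\tilde\phi_k=\tilde\psi_k=v_k$ is affine. In the former, the functions in (2) are analytic on $\operatorname{int}X$. Formulas (10) and (12) of Appendix A then show that $\tau$ is concave and $\tilde\phi_k$ is convex. Concavity of $\tilde\psi_k$ is symmetric. The gradient cost follows from reverse-mode differentiation [7].

For (b), put $\delta:=(1+\ln m)/p$. By (3), rule (2) widens the output of rule (1) on the same inputs by a factor of at most $1+2\delta$. Lemma 2 and induction bound the total factor by $(1+2\delta)^D\le e^{\varepsilon/2}\le1+\varepsilon$.

Parts (c) and (d) are proved in Appendices A.2 and A.3. □

By (b), the new relaxations inherit the pointwise convergence order of the classical pair. Unlike the relaxations of [9], they may extend slightly beyond the intervals $V_k$, and inclusion monotonicity is not asserted.

*Remark 1* The order $D/\varepsilon$ in (5) is optimal. This is a form of the known logarithmic cost of smoothing a maximum [20], and it has a short direct proof.

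Take Example 1 with $n=2^D$ and a balanced product, and let $\varepsilon\le\frac18$. Suppose that a twice-continuously differentiable pair satisfies (b) and (5) with some constant $K$. Then $\phi-\varepsilon\le\tilde\phi\le\phi$ and $\tilde\psi-\tilde\phi\le2$.

Index the coordinates by $\omega\in\{\pm1\}^D$. Starting at $c$, take $D$ steps, where step $t$ is the vector $(2\varepsilon\omega_t/D)_\omega$ multiplied by an independent random sign. The walk stays in $[\frac14,\frac34]^n$. It increases $\phi$ by exactly $2\varepsilon$, and hence increases $\tilde\phi$ by at least $\varepsilon$. By (5) and Taylor's theorem, the expected increase in $\tilde\phi$ is at most $DK(8\varepsilon/D)^2$. Therefore $K\ge D/(64\varepsilon)$.

### 4.1 Computing lower bounds

**Lemma 4** *In the setting of Theorem 1, let $Z\subset X$ be a box with nonempty interior, let $R:=\sup_Zf-\min_Z\tilde\phi$, and let $\eta\in(0,\frac12]$. With $O(K/\eta^2)$ evaluations of $\tilde\phi$ and $\nabla\tilde\phi$, and $O(n)$ further operations per evaluation, one can find $\hat x\in Z_\eta$ and a tangent plane $T$ of $\tilde\phi$ for which*
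$$\min_ZT\ge\tilde\phi(\hat x)-4\eta R. \tag{7}$$

*Proof* Set $Y:=Z_\eta$ and $N:=32K/\eta$. Starting from the midpoint $x^0$ of $Z$, perform the Frank–Wolfe iteration
$$y^k\in\arg\min_YT_{x^k},\qquad x^{k+1}:=x^k+\theta_k(y^k-x^k),\qquad \theta_k:=\frac4{k+N}.$$

For any $x,y\in Y$, inequality (4) applies with $t=\eta/2$, because $(1-\eta)(1+t)\le1-t$. Put $\gamma_k:=\tilde\phi(x^k)-T_{x^k}(y^k)$. As $x$ moves from $x^k$ toward $y^k$, convexity implies that $T_x(y^k)$ does not decrease. Hence $f(y^k)-T_x(y^k)\le R+\gamma_k$ along this segment, and for $\theta\le\frac12$,
$$\frac{d^2}{d\theta^2}\tilde\phi\big(x^k+\theta(y^k-x^k)\big)\le\frac{2K(R+\gamma_k)}{\eta(1-\theta)^2}\le\frac N4(R+\gamma_k).$$
Since $\theta_k\le4/N\le\frac12$, it follows that
$$\tilde\phi(x^{k+1})\le\tilde\phi(x^k)-\tfrac12\theta_k\gamma_k+\tfrac18N\theta_k^2R.$$

Let $e_k:=\tilde\phi(x^k)-\max_{j\le k}\min_YT_{x^j}$. Then $e_k\le\gamma_k$, and so
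$$e_{k+1}\le\Big(1-\frac2{k+N}\Big)e_k+\frac{2NR}{(k+N)^2}.$$
By symmetry of $Y$, $e_0\le\tilde\phi(2x^0-y^0)-\tilde\phi(x^0)\le R$. Induction now gives $e_k\le2NR/(k+N)$.

Stop at $k=\lceil2N/\eta\rceil$, when $e_k\le\eta R$. Let $\hat x:=x^k$, and let $T$ attain the maximum in the definition of $e_k$. Then $T(x^0)-\min_YT\le(1+\eta)R$. Since $T$ is affine,
$$\min_YT-\min_ZT=\frac\eta{1-\eta}\Big(T(x^0)-\min_YT\Big)\le3\eta R.$$
This proves (7). □

**Theorem 2** *Fix $d$, and let $\varepsilon\in(0,1]$. An affine function $T\le f$ on $X$ satisfying*
$$\phi^*-\varepsilon W\le\min_XT\le\phi^*$$
*can be computed deterministically at the following cost.*

*(a) Under Assumption 1 with $m$ fixed, $O(D/\varepsilon^3)$ evaluations of a gap-scaled relaxation and its gradient suffice. The total is $O(LD/\varepsilon^3)$ operations.*

*(b) Under Assumption 2, $L\,(2D/\varepsilon)^{O(d)}$ operations suffice.*

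*Proof* In both cases, apply Lemma 4 with $Z=X$. The resulting plane satisfies $T\le\tilde\phi\le\phi\le f$, so only the lower estimate remains to be shown.

For (a), use tolerance $\varepsilon/2$ and $\eta=\varepsilon/12$. Theorem 1(b) gives $\tilde\phi\ge\phi^*-\varepsilon W/2$, and hence $R\le\frac32W$. The claim follows from (7).

For (b), put $\eta:=\varepsilon/39$. Apply Lemma 3 and then Definition 3, each with tolerance $\eta$. On $X_\eta$, the resulting gap is at most $(1+3\eta)(\psi-\phi)$, so $\tilde\phi(\hat x)\ge\phi^*-3\eta W$. By Lemma 1, the gap is at most $8W$ on all of $X$, so $R\le9W$. Now (7) gives $\min_XT\ge\phi^*-39\eta W$. The cost follows from the value of $m$ in Lemma 3. □

Applying the theorem to both $f$ and $-f$ gives an enclosure of $f(X)$ that is at most $1+2\varepsilon$ times as wide as McCormick's.

### 4.2 Accuracy relative to the gap

On a small box away from stationary points, $W$ is typically of first order in the width of the box, while $\Gamma$ is of second order. An error of $\varepsilon\Gamma$ is then a much stronger requirement. It can still be met in nearly linear time when the depth is bounded. The argument uses the following lemma, which is proved in Appendix B.

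**Lemma 5** *Under Assumption 1 with $m$ and $d$ fixed, one can compute in $O(L)$ operations an affine function $\lambda$ with $\lambda\le\phi\le\psi\le\lambda+2\Gamma$ on $X$. Moreover, for each $x^*\in X$ there are $M_1,\dots,M_n\ge0$, with $\sum_iM_i\le4m^D\Gamma$, for which*
$$(\phi-\lambda)(y)\le(\phi-\lambda)(x^*)+\sum_{i:\,y_i\ne x_i^*}M_i,\qquad\forall y\in X. \tag{8}$$

**Theorem 3** *Let Assumption 1 hold with $m$ and $d$ fixed, and let $\varepsilon\in(0,1]$. A number in $[\phi^*-\varepsilon\Gamma,\ \phi^*]$ can be computed deterministically in*
$$O\big(L\,D\,m^{3D}\,\varepsilon^{-6}\log^3(2n)\big)$$
*operations.*

*Proof* If $\Gamma=0$, then $\phi=\lambda$ and the task is trivial. Otherwise, rescale and reflect the variables, and subtract a constant, so that $X=[0,1]^n$ and $\lambda(x)=\omega^{\mathrm T}x$ with $\omega\ge0$. Let $x^*$ minimize $\phi$. Then $\omega^{\mathrm T}x^*\le\phi^*\le\phi(0)\le2\Gamma$. Construct $\tilde\phi$ with tolerance $\delta:=\varepsilon/6$, so that
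$$\omega^{\mathrm T}x-\Gamma\le\phi(x)-2\delta\Gamma\le\tilde\phi(x)\le f(x)\le\omega^{\mathrm T}x+2\Gamma.$$

The algorithm maintains a box $Z=[0,z]$. Initially $z_i:=\min\{1,\Gamma/(n\omega_i)\}$, with $z_i:=1$ if $\omega_i=0$. It performs
$$S:=\big\lceil4m^D\lceil\log_22n\rceil/\delta\big\rceil$$
rounds, each consisting of two steps.

1. Apply Lemma 4 with $\eta:=\delta\Gamma/(4\omega^{\mathrm T}z+12\Gamma)$. Since $R\le\omega^{\mathrm T}z+3\Gamma$, this gives $\min_ZT\ge\tilde\phi(\hat x)-\delta\Gamma$.
2. For each $i$ in $H:=\{i:z_i<1,\ \partial_iT<-\delta\omega_i\}$, replace $z_i$ by $\min\{1,2z_i\}$.

The output is the smallest value $\tilde\phi(\hat x)$ encountered, minus $4\delta\Gamma$. Below, $z$ denotes its value at the start of the round under discussion.

*Cost.* In each round, $\tilde\phi(\hat x)\le T(0)+\delta\Gamma\le3\Gamma$, and so $\omega^{\mathrm T}\hat x\le4\Gamma$. Also,
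$$\delta\sum_{i\in H}\omega_i(z_i-\hat x_i)\le T(\hat x)-\min_ZT\le\delta\Gamma.$$
Thus $\omega^{\mathrm T}z$, which is initially at most $\Gamma$, grows by at most $5\Gamma$ per round. Consequently $1/\eta=O(S/\delta)$, and there are $O(KS^3/\delta^2)$ evaluations in all. This gives the stated cost.

*Accuracy.* In each round, let $H^*:=\{i\in H:x_i^*>z_i\}$. Since $x_i^*\le2\Gamma/\omega_i$, an index belongs to $H^*$ in at most $\lceil\log_22n\rceil$ rounds. By the choice of $S$, some round has $\sum_{i\in H^*}M_i\le\delta\Gamma$.

In that round, obtain $y$ from $x^*$ by setting the coordinates in $H^*$ to zero. Since $\lambda(y)\le\lambda(x^*)$, (8) gives $\phi(y)\le\phi^*+\delta\Gamma$. If $y_i>z_i$, then $z_i<1$ and $i\notin H$, so $\partial_iT\ge-\delta\omega_i$. Comparing $y$ with its projection onto $Z$ yields $T(y)\ge\min_ZT-2\delta\Gamma$. Therefore
$$\tilde\phi(\hat x)\le T(y)+3\delta\Gamma\le\phi^*+4\delta\Gamma.$$
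In every round, $\tilde\phi(\hat x)\ge\phi^*-2\delta\Gamma$. The output thus lies in $[\phi^*-6\delta\Gamma,\phi^*]$. □

*Remark 2* The exponential dependence on $D$ disappears if a bound is needed only on $X_\eta$. For $x,y\in X_\eta$, (5) and Lemma 1 give $\nabla^2\tilde\phi(x)[y-x,y-x]\le16K\Gamma/\eta^2$. After $k$ iterations, the Frank–Wolfe method has met a duality gap of order $1/k$ times such a curvature bound [8]. For fixed $m$, it therefore bounds $\min_{X_\eta}\phi$ from below to within $\varepsilon\Gamma$ using $O(D/(\varepsilon\eta)^2)$ evaluations.

### 4.3 Newton's method and constraints

Consider minimizing $f_0$ over $X$ subject to $f_j\le0$ for $j=1,\dots,r$. Inequality (6) is a compatibility condition of the kind introduced by Nesterov and Nemirovskii [19], and their argument turns it into a barrier.

**Corollary 1** *Let $f_0,\dots,f_r$ satisfy Assumption 1 with depth at most $D$. Let $\tilde\phi^0,\dots,\tilde\phi^r$ be their gap-scaled convex relaxations with tolerance $\varepsilon$, and suppose that the relaxed constraints hold strictly at some point of $\operatorname{int}X$. Define*
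$$\Phi(x,t):=-\ln(t-\tilde\phi^0(x))-\sum_{j=1}^r\ln(-\tilde\phi^j(x))-\beta^2\sum_{i=1}^n\ln\big((x_i-\underline x_i)(\overline x_i-x_i)\big).$$
*Then $4\Phi$ is a self-concordant barrier for the epigraph form of the relaxed problem, with parameter $\nu=4(r+1+2n\beta^2)$.*

*Proof* Differentiate along a direction whose $x$-component is $h$, and put $N:=(\Phi'')^{1/2}$. The box terms give $\beta\|h\|_x\le N$.

Write $\Phi$ as a weighted sum of terms $-\ln s$, with one term for each face of the box. Each $s$ is concave, and (6) gives $|s'''|\le N|s''|$. Set $\alpha:=s'/s$ and $\gamma:=-s''/s$. All weights are at least one, so $|\alpha|\le N$. Hence
$$|(-\ln s)'''|\le N\gamma+3|\alpha|\gamma+2|\alpha|^3\le4N(\alpha^2+\gamma)=4N(-\ln s)''.$$
Summation gives $|4\Phi'''|\le2(4\Phi'')^{3/2}$. The Cauchy–Schwarz inequality gives $(4\Phi')^2\le\nu\,(4\Phi'')$. Finally, $\Phi$ diverges at the boundary of its domain. □

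From a point near the central path, the short-step method of [19] therefore halves its bound on the optimality gap in $O(\sqrt\nu)$ Newton steps. For fixed $m$, this is $O(\sqrt r+\sqrt n\,D^2/\varepsilon)$ steps, each in $n+1$ variables. The count does not depend on the lengths of the expressions, and their Hessians need not be nonsingular.

## 5 Comparison with the classical relaxations

The method of Theorem 2(a) uses $\tilde\phi$ only through values and gradients. This section shows that the same access to $\phi$ is insufficient.

A *local query* at $x\in X$ returns information determined by the restriction of $\phi$ to arbitrarily small neighborhoods of $x$. It may include the value and the entire subdifferential. This model covers subgradient, bundle and cutting-plane solvers. It does not cover methods that inspect the expression.

**Theorem 4** *For each $n$, there is a family of polynomials on $[0,1]^n$, factored into affine operations and products with natural interval bounds, for which $L=O(n)$, $D\le1+\lceil\log_2(n+1)\rceil$, and the following holds. Suppose that a randomized algorithm makes at most $N$ local queries of $\phi$. If, for each member of the family, it returns a number in $[\phi^*-W/10,\ \phi^*]$ with probability at least $2/3$, then*
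$$N\ge\frac{n-2}{\log_2(2n+1)}.$$
*By contrast, $O(\log 2n)$ evaluations of a gap-scaled relaxation and its gradient suffice deterministically.*

*Proof* The last claim is Theorem 2(a).

*The family.* Introduce the factors $s:=x_1+(1-x_1)$ and $q:=x_1(1-x_1)$. Their intervals are $[0,2]$ and $[0,1]$. Both relaxations of $s$ equal $1$, and the convex relaxation of $q$ is $0$. For $\theta\in[\frac12,1]$, the factor
$$e_\theta:=(2\theta-1)(1-q)+(1-\theta)s$$
therefore has interval $[0,1]$ and constant concave relaxation $\theta$.

Given $\sigma\in\{0,1\}^n$, let $y_i:=x_i$ if $\sigma_i=1$, and $y_i:=1-x_i$ otherwise. For $\theta\in[\frac78,1]^n$ and $\zeta\in\{\frac{13}{16},1\}$, define
$$f:=-e_\zeta\prod_{i=1}^n\frac{y_i+e_{\theta_i}}2,$$
with the multiplications arranged in a balanced tree. On $[0,1]^2$, the product rule returns the smaller of the two concave relaxations. Hence
$$\phi(x)=-\min\Big\{\zeta,\ \frac{y_1+\theta_1}2,\ \dots,\ \frac{y_n+\theta_n}2\Big\},\qquad W\le1.$$
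If $\zeta=\frac{13}{16}$, then $\phi^*=-\frac{13}{16}$. If $\zeta=1$, then $\phi^*\le-\frac{15}{16}$. No output is correct in both cases.

*Reduction to finding $\sigma$.* Choose $\sigma$, $\theta$ and $\zeta$ independently and uniformly. By averaging, the algorithm may be assumed deterministic. Let each query return all active affine pieces in the formula for $\phi$, since these determine the answer to any local query.

Call a query a *hit* if $y_i>\frac12$ for every $i$. At any other query the minimum is at most $\frac34$, so the answer does not depend on $\zeta$. Thus the two runs agree unless there is a hit. For the success probability to reach $\frac23$, the run with $\zeta=1$ must contain a hit with probability at least $\frac13$.

*Counting queries.* In that run, the constant piece is almost surely never active. Call an index *revealed* once its piece has been returned. Describe an answer that reveals at most one new index by one of $2n+1$ symbols: either "none", or the new index $i$ together with $\sigma_i$. The symbols so far, and the values $\theta_i$ of the revealed indices, determine all answers so far and hence the next query.

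Almost surely, no answer reveals two new indices. Indeed, fix $\sigma$ and one of the finitely many symbol sequences that could precede the first such answer. The next query is then a function of the revealed $\theta_i$ alone. At that query, the equality $y_j+\theta_j=y_k+\theta_k$ for two unrevealed indices has probability zero.

For almost every $\theta$, at most $(2n+1)^N$ distinct points are therefore queried as $\sigma$ varies. Each point is a hit for at most one $\sigma$. It follows that $(2n+1)^N2^{-n}\ge\frac13$, which proves the claim. □

## 6 Conclusions

Smoothing each operation in proportion to its relaxation gap gives relaxations whose regularity is controlled by depth and tolerance alone, for polyhedral rules of fixed size. As a result, McCormick's range enclosure over a box can be approximated at a cost linear in the length of the expression and polynomial in its depth and in $1/\varepsilon$. Solvers that only query the classical relaxation locally cannot achieve this.

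The results are worst-case bounds in exact arithmetic. The constants have not been optimized, and no numerical performance is claimed. Three questions remain open:

- Can the factor $D$ in Theorem 2 be replaced by a polylogarithm of $L$? This would matter for long time-stepping schemes.
- Can the dependence on $D$ in Theorem 3 be made polynomial?
- Can the properties in Theorem 1 be combined with inclusion monotonicity?

## Appendices

## A Derivative bounds

### A.1 Differentiating the smoothing rule

Consider a nonlinear factor with $\tau>0$ on $\operatorname{int}X$. Primes denote derivatives along a line. Set
$$\xi_i:=\frac{a_i}\tau,\qquad w_i:=\frac{e^{\xi_i}}{\sum_le^{\xi_l}},\qquad \kappa:=\ln(em)+\sum_iw_i\ln w_i\ \ge1.$$
Let $\mathrm E$ and $\operatorname{Var}$ denote the mean and variance under $w$, and put $\Delta_i:=\xi_i'-\mathrm E\xi'$. Then $\tilde\phi_k=\mathrm Ea-\kappa\tau$, $w_i'=w_i\Delta_i$, and $\kappa'=\mathrm E(\Delta\xi)$. Successive differentiation, using $a_i=\tau\xi_i$, gives
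$$\tilde\phi_k'=\mathrm Ea'-\kappa\tau', \tag{9}$$
$$\tilde\phi_k''=\mathrm Ea''-\kappa\tau''+\tau\,\mathrm E\Delta^2, \tag{10}$$
$$\tilde\phi_k'''=\mathrm Ea'''-\kappa\tau'''+3\mathrm E(\Delta a'')-3\tau''\mathrm E(\Delta\xi)-3\tau'\mathrm E\Delta^2+\tau\,\mathrm E\Delta^3. \tag{11}$$

Next, let $\tau_{ij}:=\partial\tau/\partial g_{ij}=p\tau^2/g_{ij}^2$, so that $\sum\tau_{ij}g_{ij}=\tau$. With $r_{ij}:=g_{ij}'/g_{ij}$, the ratio $\bar r:=\tau'/\tau$ is the mean of the $r_{ij}$ under the weights $\tau_{ij}g_{ij}/\tau$. Moreover,
$$-\tau''=-\sum_{i,j}\tau_{ij}g_{ij}''+2\sum_{i,j}\tau_{ij}g_{ij}(r_{ij}-\bar r)^2. \tag{12}$$
Below, $\Lambda:=pm^2$. Thus $g_*\le\Lambda\tau$ by (3), and $K=4\Lambda$. Recall that $p\ge4$.

### A.2 Establishing the curvature bounds

Call a smooth, nonnegative, concave function $q$ on $(0,1)$ *admissible* if
$$t(1-t)\Big(-q''+K\frac{(q')^2}{q}\Big)\le K\big(q+(1-2t)q'\big),\qquad\forall t\in(0,1). \tag{13}$$
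Such a function is either positive or identically zero. Throughout, $0/0$ is read as $0$. An equivalent form of (13) is
$$-t(1-t)q''\le K\frac{q_0q_1}{q},\qquad q_0:=q-tq',\quad q_1:=q+(1-t)q'. \tag{14}$$
Here $q_0,q_1\ge0$ are the values at $0$ and $1$ of the tangent to $q$ at $t$. By (14), nonnegative affine functions are admissible.

**Lemma 6** *Let $q=(q^1,\dots,q^N)$ have admissible components. Let $F$ be positively homogeneous of degree one and smooth near the values of $q$, with nonnegative partial derivatives $F_l$ at those values. Suppose that $F(q)$ is concave, and that*
$$-\nabla^2F(q)[h,h]\le K\sum_lF_l(q)\frac{h_l^2}{q^l} \tag{15}$$
*whenever $h_l=0$ for all $l$ with $q^l=0$. Then $F(q)$ is admissible.*

*Proof* Let $P:=F(q)$. Homogeneity gives $P=\sum F_lq^l\ge0$ and $\nabla^2F(q)q=0$. The case $P\equiv0$ is trivial. Otherwise, apply (15) with $h=q'-(P'/P)q$ to obtain
$$-\nabla^2F(q)[q',q']\le K\Big(\sum_lF_l\frac{((q^l)')^2}{q^l}-\frac{(P')^2}{P}\Big).$$
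By the chain rule,
$$-P''+K\frac{(P')^2}P\le\sum_lF_l\Big(-(q^l)''+K\frac{((q^l)')^2}{q^l}\Big).$$
Now use (13) for each $q^l$, together with $P=\sum F_lq^l$ and $P'=\sum F_l(q^l)'$. □

In particular, nonnegative linear combinations preserve admissibility. The next lemma shows that the smoothing rule does as well, with the same $K$.

**Lemma 7** *For $P,Q\in\mathbb R^m_+$ with all $g_{ij}:=P_i+Q_j>0$, define $\tau$ by (2). The function*
$$F(P,Q):=-\tau\ln\Big(\frac1{em}\sum_ie^{-P_i/\tau}\Big)$$
*has nonnegative partial derivatives and satisfies (15).*

*Proof* Use Appendix A.1 with $a_i=-P_i$ and $b_j=Q_j$. By (9),
$$\frac{\partial F}{\partial P_i}=w_i+\kappa\sum_j\tau_{ij},\qquad \frac{\partial F}{\partial Q_j}=\kappa\sum_i\tau_{ij}.$$
For a direction $(h,k)$, the right side of (15) is therefore $K(A+\kappa B)$, where
$$A:=\sum_iw_i\frac{h_i^2}{P_i},\qquad B:=\sum_{i,j}\tau_{ij}\Big(\frac{h_i^2}{P_i}+\frac{k_j^2}{Q_j}\Big).$$

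Differentiate along this direction. The Cauchy–Schwarz inequality gives $\sum\tau_{ij}(h_i+k_j)^2/g_{ij}\le B$. It follows that $(\tau')^2/\tau\le B$ and, by (12), that $-\tau''\le2B$. With $s_i:=P_i/\tau$, (10) yields
$$-F''=-\kappa\tau''+\frac1\tau\operatorname{Var}(h-\tau's)\le2\kappa B+2B\operatorname{Var}(s)+2\sum_iw_is_i\frac{h_i^2}{P_i}.$$

Let $s_*:=\min_is_i\le\Lambda$. Since $w_i\le e^{-(s_i-s_*)}$,
$$\operatorname{Var}(s)\le\sum_i(s_i-s_*)^2e^{-(s_i-s_*)}\le m.$$

In the remaining sum, the indices with $s_i\le2\Lambda$ contribute at most $2\Lambda A$. If $s_i>2\Lambda$, then $w_i\le e^{-s_i/2}$. In this case, choose $j$ to minimize $Q_j$. Then $Q_j\le\Lambda\tau$, so $g_{ij}\le\frac32s_i\tau$ and $\tau_{ij}\ge4p/(9s_i^2)$. Since $s^3e^{-s/2}\le11$ for $s\ge0$, it follows that $w_is_i\le7\tau_{ij}$. These indices therefore contribute at most $7B$. Altogether,
$$-F''\le4\Lambda A+(2\kappa+2m+14)B\le K(A+\kappa B).\qquad\square$$

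*Proof of Theorem 1(c)* Restrict all relaxations to the segment $t\mapsto(1-t)y_0+ty$. For $t\in(0,1)$, this segment lies in $\operatorname{int}X$. Define
$$z_k(t):=(1-t)v_k(y_0)+tv_k(y).$$
It will be shown by induction that $z_k-\tilde\phi_k$ and $\tilde\psi_k-z_k$ are admissible. Both vanish for a variable, and for a factor with $\tau\equiv0$.

For $\ell\in\mathscr L_k$ with coefficients $\alpha_j$,
$$z_k-\ell^-(\tilde\phi,\tilde\psi)=\big(z_k-\ell(z)\big)+\sum_{\alpha_j>0}\alpha_j(z_j-\tilde\phi_j)+\sum_{\alpha_j<0}|\alpha_j|(\tilde\psi_j-z_j).$$
The first term is affine in $t$ and nonnegative at both endpoints. So the sum is admissible, and the same argument applies to $\mathscr U_k$. This settles affine factors.

At a nonlinear factor, $P_i:=z_k-a_i$ and $Q_j:=b_j-z_k$ are thus admissible. The concave function $z_k-\tilde\phi_k$ equals $F(P,Q)$, so Lemmas 6 and 7 apply. The argument for $\tilde\psi_k-z_k$ is symmetric.

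Now apply (14) to $q:=z_L-\tilde\phi$, for which $q_1=f(y)-T_x(y)$. Since $q=(1-t)q_0+tq_1\ge(1-t)q_0$,
$$\nabla^2\tilde\phi(x)[y-x,y-x]=-(1-t)^2q''\le\frac Kt\,q_1.$$
This is (4). For (5), let $\|h\|_x=1$, and take $y_0=x-h$, $y=x+h$ and $t=\frac12$. Then $q_0q_1\le q^2$, so (14) gives $\nabla^2\tilde\phi(x)[h,h]\le Kq$. Finally, $q\le\tilde\psi(x)-\tilde\phi(x)$ because $z_L\le\tilde\psi$. □

### A.3 Establishing the third-derivative bound

*Proof of Theorem 1(d)* Differentiate at $x$ along $h$, where $\|h\|_x=1$. Suppose that the relaxations of the inputs to a factor satisfy $|q'''|\le\beta_0|q''|$. Then so do the functions $a_i$, $b_j$ and $g_{ij}$, because no second derivatives cancel in forming them. This settles affine factors, and factors with $\tau\equiv0$ are trivial. It suffices to show that any other factor increases $\beta_0$ by $O(m\Lambda)$. All implied constants below are absolute.

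*The parameter $\tau$.* Each $g_{ij}$ is nonnegative and concave between $x-h$ and $x+h$. Hence $|r_{ij}|\le1$ and $|\bar r|\le1$. Write (12) as $|\tau''|=U+2V$, where
$$U:=-\sum\tau_{ij}g_{ij}'',\qquad V:=\sum\tau_{ij}g_{ij}(r_{ij}-\bar r)^2.$$
The logarithmic derivatives of $\tau_{ij}$ and $\tau_{ij}g_{ij}$ have magnitudes at most $4$ and $3$. In particular, $|U'|\le(\beta_0+4)U$.

Next, $r_{ij}'=g_{ij}''/g_{ij}-r_{ij}^2$. Since $\sum\tau_{ij}g_{ij}(r_{ij}-\bar r)=0$, the term involving $\bar r'$ drops out of $V'$, and $r_{ij}^2$ may be replaced there by $r_{ij}^2-\bar r^2$. This gives $|V'|\le4U+7V$. Consequently,
$$|\tau'''|\le(\beta_0+12)|\tau''|. \tag{16}$$

*The weights.* Fix an index $j$ that minimizes $b_j(x)$, and set $s_i:=g_{ij}/\tau$. Then $w_i$ is proportional to $e^{-s_i}$, and $\Delta_i=\mathrm Es'-s_i'$. At $x$, $s_*:=\min_is_i\le\Lambda$ and $w_i\le e^{-(s_i-s_*)}$. Therefore
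$$\mathrm Es\le2\Lambda,\qquad \mathrm Es^{3/2}=O(\Lambda^{3/2}).$$
Since $s_i'=s_i(r_{ij}-\bar r)$, it follows that $|\Delta_i|\le2s_i+4\Lambda$. Since $\tau_{ij}=p/s_i^2$, the individual terms of (12) give
$$0\le a_i''\le|g_{ij}''|\le s_i^2|\tau''|,\qquad \tau(s_i')^2\le s_i^3|\tau''|. \tag{17}$$

*The terms of (11).* By (10) and (16), the first two terms have total magnitude at most $(\beta_0+12)\tilde\phi_k''$. The fifth has magnitude at most $3\tilde\phi_k''$, because $|\tau'|\le\tau$. For the fourth, $|\tau''|\le\tilde\phi_k''$ and
$$|\mathrm E(\Delta\xi)|\le\sum_ie^{-(s_i-s_*)}(2s_i+4\Lambda)(s_i-s_*)=O(m\Lambda).$$

The third and sixth terms have total magnitude at most
$$3\sum_iw_i|\Delta_i|\,(a_i''+\tau\Delta_i^2).$$
If $s_i\le2\Lambda$, then $|\Delta_i|\le8\Lambda$. By (10), these indices contribute at most $24\Lambda\tilde\phi_k''$.

If $s_i>2\Lambda$, then $w_i\le e^{-s_i/2}$ and $|\Delta_i|\le4s_i$. Moreover, (17) and the bound on $\mathrm Es^{3/2}$ give $a_i''+\tau\Delta_i^2=O(s_i^3)|\tau''|$. These indices contribute $O(m)|\tau''|$.

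Thus $|\tilde\phi_k'''|\le(\beta_0+O(m\Lambda))\tilde\phi_k''$, and the argument for $\tilde\psi_k$ is symmetric. Induction on the depth gives (6) with $\beta=Cm\Lambda D$. □

## B Sensitivity to changes in a set of coordinates

*Proof of Lemma 5* Define families $\mathscr A_k^-$ and $\mathscr A_k^+$ of affine functions on $X$. For $k\le n$, let $\mathscr A_k^-:=\{x_k,\underline v_k\}$ and $\mathscr A_k^+:=\{x_k,\overline v_k\}$. For $k>n$, let $\mathscr A_k^-$ consist of all $\ell^-(\lambda,\mu)$ with $\ell\in\mathscr L_k$, $\lambda_j\in\mathscr A_j^-$ and $\mu_j\in\mathscr A_j^+$. Define $\mathscr A_k^+$ in the same way from $\mathscr U_k$ and $\ell^+$.

By induction, members of $\mathscr A_k^-$ lie below $\phi_k$, and members of $\mathscr A_k^+$ lie above $\psi_k$. Also, $\underline v_k\in\mathscr A_k^-$ and $\overline v_k\in\mathscr A_k^+$.

Choosing members that are active at $c$ gives $\lambda\in\mathscr A_L^-$ and $\mu\in\mathscr A_L^+$ with $(\mu-\lambda)(c)=\Gamma$. One reverse sweep computes their coefficients. By Lemma 1, $0\le\mu-\lambda\le2\Gamma$ on $X$, which proves the first claim.

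Fix $x^*$. Call a function $q\ge0$ on $X$ *$\rho$-stable* if there are $\pi_i\ge0$, with $\sum_i\pi_i\le\rho$, for which
$$q(y)\ge\Big(1-\sum_{i:\,y_i\ne x_i^*}\pi_i\Big)q(x^*),\qquad\forall y\in X.$$
Three properties will be used.

- A nonnegative affine function is $1$-stable, since its largest decreases in the separate coordinates sum to $q(x^*)-\min_Xq$.
- A nonnegative combination of $\rho$-stable functions is $\rho$-stable. To see this, average the vectors $\pi$ with weights proportional to the terms' values at $x^*$.
- The minimum of $m$ functions that are $\rho$-stable is $m\rho$-stable. To see this, add the vectors $\pi$. The required inequality is trivial whenever its right side is negative.

It will be shown by induction that $\mu_k-\phi_k$ and $\psi_k-\lambda_k$ are $m^{D_k}$-stable for all $\mu_k\in\mathscr A_k^+$ and $\lambda_k\in\mathscr A_k^-$. For $k\le n$, these functions are affine.

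For $k>n$, let $\mu_k$ arise from $\hat\ell\in\mathscr U_k$, and take any $\ell\in\mathscr L_k$. Let $\hat\alpha$ and $\alpha$ be their coefficients for an input $j$. Subtract $\min_{z\in V_j}(\hat\alpha-\alpha)z$ from the contribution of this input to $\mu_k-\ell^-(\phi,\psi)$. If $\alpha,\hat\alpha\ge0$, the result is
$$\min\{\alpha,\hat\alpha\}(\mu_j-\phi_j)+\max\{\hat\alpha-\alpha,0\}(\mu_j-\underline v_j)+\max\{\alpha-\hat\alpha,0\}(\overline v_j-\phi_j).$$
If $\alpha<0\le\hat\alpha$, the result is
$$\hat\alpha(\mu_j-\underline v_j)+|\alpha|(\psi_j-\underline v_j).$$
The remaining cases follow by reversing the sign of the input.

Each difference of functions displayed here is either nonnegative and affine, or covered by the inductive hypothesis. The constant left over is $\min_{B_k}(\hat\ell-\ell)\ge0$. So $\mu_k-\ell^-(\phi,\psi)$ is stable, with the largest constant among the inputs. Minimizing over $\ell$ multiplies this constant by at most $m$ at a nonlinear factor, and leaves it unchanged at an affine factor. The argument for $\psi_k-\lambda_k$ is symmetric.

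Finally, write $\phi-\lambda=(\mu-\lambda)-(\mu-\phi)$. Let $\pi$ witness the stability of $\mu-\phi$, which is at most $2\Gamma$. Then (8) holds with
$$M_i:=|\partial_i(\mu-\lambda)|\,(\overline x_i-\underline x_i)+2\Gamma\pi_i,$$
and $\sum_iM_i\le2\Gamma+2m^D\Gamma\le4m^D\Gamma$. □
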